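# The Complexity of Cardinality Constraints under the Multinomial Logit Model with Impatient Customers

Claude

*Autonomous unpublished manuscript*

We study assortment optimization under the multinomial logit model with impatient customers, in which $n$ products are displayed over $m$ stages. With a limit $b$ on the total number of offered products, Gao et al. (2021) solve the problem in polynomial time for fixed $m$ and leave its complexity open when $m$ is an input. We show that it is NP-hard, and W[1]-hard in $m$, even if every customer is willing to view all stages. Under the exponential time hypothesis, the exponent of an exact algorithm must grow linearly in $m$, so their algorithm is optimal up to a constant factor in the exponent. This factor can be improved: we give an exact algorithm that replaces their $b^m n^{3m-1}$ with $(nb)^m$, up to a factor polynomial in the input length. We also consider a separate limit on the number of products in each stage. This problem is solvable in polynomial time with two stages, but it is NP-hard for every fixed $m\ge 3$, even with equal limits.

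## 1. Introduction

Limiting the number of offered products is usually harmless in logit assortment optimization. Under the standard multinomial logit model, a space constraint makes the problem NP-hard, whereas a cardinality constraint leaves it tractable. We ask whether cardinality constraints remain harmless when customers see the products a few at a time.

We use the model of Gao et al. (2021), where a customer goes through a sequence of assortments and buys at the first stage that contains an acceptable product. Without constraints, they find an optimal sequence in $O(mn^2)$ operations. With a limit on the total number of products, they give a fully polynomial-time approximation scheme (FPTAS), a pseudo polynomial-time algorithm, and an exact algorithm that examines $O(b^mn^{3m-1})$ solutions. They leave open the complexity of this problem when $m$ is an input. They also ask for efficient methods when each stage has its own limit. We settle the first question and determine for which numbers of stages the second problem is tractable.

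### 1.1 Main Contributions

*Lower Bounds under a Total Limit.* We show that the problem is NP-hard, and W[1]-hard in $m$ (Theorem 3.1). Let $L$ be the input length. Under the exponential time hypothesis (ETH), we rule out running times of the form $f(m)L^{o(m)}$ and $2^{o(n)}\mathrm{poly}(L)$. We also rule out an approximation scheme whose running time is polynomial in $L$ and subpolynomial in the inverse accuracy. These bounds hold even when no customer runs out of patience.

Since the problem is tractable for fixed $m$, the hardness has to be spread over many stages. Our construction rests on the fact that offering an extra product slightly shifts the revenue thresholds between all later stages. We arrange these shifts so that they add up to the squared error in a subset sum problem.

*A Faster Exact Algorithm.* For any patience distribution, we solve the problem in $(nb)^m\mathrm{poly}(L)$ time (Theorem 4.1). Once the revenue range and the number of products of each stage are fixed, the optimal policy is monotone in the preference weight already displayed, and we can compute it in polynomial time.

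*Limits on Each Stage.* With two stages, we give a polynomial-time algorithm for any patience distribution. For each fixed $m\ge3$, the problem is NP-hard, even with equal limits and fully patient customers (Theorem 5.1). Thus, unless P = NP, polynomial solvability for fixed $m$ does not extend to pages of limited size.

### 1.2 Literature Review

The closest work is Gao et al. (2021), whose results we cite with the numbering of their October 2020 manuscript. Their hardness results concern space constraints and discrete prices. Hardness under a space constraint already appears with one stage; see Désir et al. (2022). It does not carry over to cardinality constraints, because Rusmevichientong et al. (2010) solve that single-stage problem in polynomial time.

Liu et al. (2020) and Feldman and Segev (2022) study a model in which the outside option is drawn again in each stage, where even the unconstrained problem is NP-hard. Tang and Yuan (2020) add stage capacities, repeated exposures and patience costs to the model that we study, and give an approximation algorithm whose running time is exponential in $m$. We know of no earlier hardness result for either of our problems.

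Our quadratic encoding of a subset sum is related to the half-products of Badics and Boros (1998). The hardness of picking one number from each of $k$ lists to reach a target is known; see Downey and Fellows (1995) and Pătraşcu and Williams (2010). Our monotonicity proof uses the interval dominance argument of Quah and Strulovici (2009). Our two-stage algorithm uses a separation argument in the style of Barnes et al. (1992).

### 1.3 Organization

Section 2 contains the model and two structural lemmas. Sections 3 and 4 give the lower bounds and the algorithm under a total limit. Section 5 treats limits on each stage, and Section 6 concludes.

## 2. Model and Structural Properties

Product $i\in\mathcal N=\{1,\dots,n\}$ has rational revenue $r_i>0$ and preference weight $v_i>0$. A customer draws independent Gumbel utilities with unit scale, with location $\log v_i$ for product $i$ and location zero for the outside option. A product is *acceptable* if its utility exceeds that of the outside option.

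We offer disjoint assortments $S_1,\dots,S_m$. The customer buys her favorite product in the first stage that contains an acceptable one, provided that her patience lasts until that stage. Independently of the utilities, it lasts until stage $k$ with probability $\lambda_k$, where $1=\lambda_1\ge\dots\ge\lambda_m>0$. We say that customers are *fully patient* if $\lambda_m=1$.

Let $V(S)=\sum_{i\in S}v_i$, $W(S)=\sum_{i\in S}r_iv_i$ and $u_k=1+\sum_{\ell\le k}V(S_\ell)$. By Theorem 2.1 of Gao et al. (2021), the expected revenue is

$$\Pi(S_1,\dots,S_m)=\sum_{k=1}^m\frac{\lambda_kW(S_k)}{u_{k-1}u_k}.$$

The TOTAL problem maximizes $\Pi$ subject to $\sum_k|S_k|\le b$. The STAGEWISE problem maximizes $\Pi$ subject to $|S_k|\le b_k$ for all $k$. Running times count bit operations.

**Exchanges between Stages:**

In the rest of this section, customers are fully patient. For any $\tau$, let $P_k=\sum_{i\in S_k}v_i(r_i-\tau)$. Since $V(S_k)/(u_{k-1}u_k)=1/u_{k-1}-1/u_k$, the revenue from stages $k$ and $k+1$ together is

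$$\tau\Big(\frac1{u_{k-1}}-\frac1{u_{k+1}}\Big)+\frac1{u_k}\Big(\frac{P_k}{u_{k-1}}+\frac{P_{k+1}}{u_{k+1}}\Big).\tag{1}$$

If these stages are nonempty, then the last parenthesis vanishes when $\tau$ equals

$$\theta_k=\frac{W(S_k)/u_{k-1}+W(S_{k+1})/u_{k+1}}{V(S_k)/u_{k-1}+V(S_{k+1})/u_{k+1}}.$$

This threshold is a weighted average of the revenues in the two stages. The next lemma is a special case of Lemma 3.2 in Gao et al. (2021).

**Lemma 2.1 (Thresholds)** *Moving product $i$ from stage $k+1$ to stage $k$ strictly increases $\Pi$ if $r_i>\theta_k$. Moving it from stage $k$ to stage $k+1$ strictly increases $\Pi$ if $r_i<\theta_k$.*

*Proof:* Use (1) with $\tau=\theta_k$. Either move leaves $u_{k-1}$, $u_{k+1}$ and the revenue from the other stages unchanged. It changes the last parenthesis from zero to $v_i|r_i-\theta_k|(1/u_{k-1}-1/u_{k+1})>0$. ■

Also, adding an unoffered product $i$ to the last stage changes $\Pi$ by

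$$\frac{v_i\,(r_i-W(S_m)/u_m)}{u_{m-1}(u_m+v_i)}.\tag{2}$$

**Fixing the Stages of Heavy Products:**

Both reductions use heavy products, called *anchors*, to occupy the stages. We call all other products *light*.

**Lemma 2.2 (Anchors)** *Suppose that the anchors form nonempty groups $\mathcal A_1,\dots,\mathcal A_m$, with a common revenue $R_k$ in group $k$. Suppose that $R_k-R_{k+1}\ge\Delta>0$ for all $k$, where $R_{m+1}=0$, and that each anchor has weight at least $w\in(0,1]$. Let $u=1+V(\mathcal N)$. If the total weight $\zeta$ of the light products satisfies $\zeta\max_ir_i<\Delta w^2/u^3$, then every solution with $\mathcal A_k\subseteq S_k$ for all $k$ is strictly better than every solution without this property.*

*Proof:* Let $Z$ be the largest revenue of an acceptable product in $\mathcal N$, with $Z=0$ if there is none. A customer never pays more than $Z$. Under a solution with the property, she pays exactly $Z$ unless some light product is acceptable, which has probability at most $\zeta$. Thus $\Pi\ge\mathbb E Z-\zeta\max_ir_i$.

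Consider a solution without the property. If some anchor $i$ is not offered, then it is the only acceptable product with probability at least $v_i/u^2$, and we lose at least $\Delta$ relative to $Z$ on this event.

Otherwise, since there are only $m$ stages, there are $i\in\mathcal A_k$ and $j\in\mathcal A_{k+1}$ with $j$ offered no later than $i$. The three largest utilities belong to $j$, $i$ and the outside option, in this order, with probability $\frac{v_j}{u}\cdot\frac{v_i}{u-v_j}\cdot\frac1{u-v_j-v_i}\ge w^2/u^3$. The customer then buys $j$, and we again lose at least $\Delta$. In both cases, $\Pi\le\mathbb EZ-\Delta w^2/u^3$. ■

## 3. Lower Bounds under a Total Limit

By the sparsification lemma of Impagliazzo et al. (2001), ETH implies that, for some $s_0>0$, 3-SAT with $\nu$ variables and clauses in total cannot be solved in $O(2^{s_0\nu})$ time. The next theorem is our main result.

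**Theorem 3.1 (Hardness under a Total Limit)** *Consider the TOTAL problem with fully patient customers.*

*(a) The problem is NP-hard when $m$ is an input, and W[1]-hard with parameter $m$.*

*(b) Under ETH, there is $c>0$ such that, for every sufficiently large odd $m$, the problem with $m$ stages cannot be solved in $O(L^{cm})$ time.*

*(c) Under ETH, there is $c>0$ such that no algorithm, given an instance and $\eta\in(0,1)$, finds a $(1-\eta)$-approximate solution in $(2^n/\eta)^c\,\mathrm{poly}(L)$ time.*

We prove the theorem in three steps. First, we express a subset sum problem as a quadratic program. Second, we construct an instance of TOTAL with a small parameter $\epsilon$. Third, we show that the quadratic objective is the coefficient of $\epsilon^3$ in the expected revenue.

### 3.1 A Quadratic Encoding

**PREFIX SUM:**

**Inputs:** Positive integers $\{a_i:i\in I\}$ with total $A\ge2$, and an integer target $B\in[0,A]$. The ordered set $I$ is divided into nonempty consecutive blocks $I_1,\dots,I_T$. Every number in a block is smaller than every number in the next block.

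**Question:** Can we pick a prefix of each block, possibly empty, so that the picked numbers sum to $B$?

The following lemma adapts standard reductions. Its proof is in Appendix A.

**Lemma 3.2 (Hardness of Prefix Sum)** *PREFIX SUM is W[1]-hard with parameter $T$. A 3-SAT instance with $\nu$ variables and clauses in total reduces to each of the following.*

*(i) An instance with $|I|\le2\nu$ and $A=2^{O(\nu)}$, in polynomial time.*

*(ii) For each fixed $k\ge1$, an instance with $T=k+1$, in $2^{C\nu/k}\mathrm{poly}(\nu)$ time, where $C$ is an absolute constant.*

Fix any numbers $h_i\ge4A^2$ for $i\in I$. Let $a_{<i}$ and $h_{<i}$ be the sums of $a_j$ and $h_j$ over the indices $j<i$ in the block of $i$. For $x,y\in\{0,1\}^I$, define

$$X_t=\sum_{i\in I_t}a_ix_i,\qquad Y_t=\sum_{i\in I_t}a_iy_i,\qquad H_t=\sum_{i\in I_t}h_iy_i,\qquad Y_{<t}=\sum_{s<t}Y_s.$$

Set $\alpha_i=a_i(B-a_{<i}-a_i/2-h_{<i}-h_i/2)$ and $\beta_i=-h_i(a_{<i}+a_i/2)$, and let

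$$Q(x,y)=\sum_{t=1}^TX_t\,(H_t-Y_{<t})+\sum_{i\in I}(\alpha_ix_i+\beta_iy_i).$$

**Lemma 3.3 (Quadratic Encoding)** *If the answer to PREFIX SUM is yes, then $\max Q=B^2/2$. Otherwise, $\max Q\le(B^2-1)/2$.*

*Proof:* Expanding $X_tH_t$ gives

$$Q=-\sum_tD_t+B\sum_tX_t-\sum_tX_tY_{<t}-\sum_{i\in I}a_ix_i\Big(a_{<i}+\frac{a_i}2\Big),$$

where

$$D_t=\sum_{i,j\in I_t:\,j<i}\big[a_ih_jx_i(1-y_j)+h_ia_jy_i(1-x_j)\big]+\frac12\sum_{i\in I_t}a_ih_i(x_i-y_i)^2.$$

We have $D_t=0$ exactly when $x$ and $y$ indicate the same prefix of $I_t$, and $D_t\ge2A^2$ otherwise. Thus, if some $D_t$ is nonzero, then $Q\le-2A^2+BA\le-A^2$.

If all $D_t$ vanish, then $Y_t=X_t$ and the last sum in $Q$ equals $\frac12\sum_tX_t^2$. In this case, $Q=\frac12B^2-\frac12(\sum_tX_t-B)^2$. The result follows because the data are integers. ■

### 3.2 Construction of the Instance

We use $m=2T+1$ stages. Stages $2t-1$ and $2t$ represent block $t$, and stage $m$ absorbs the unused budget.

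**Nominal Revenues and Weights:**

Let $\underline a_t$ and $\overline a_t$ be the smallest and largest numbers in block $t$. Set

$$f_{2t-1}=\frac1{\underline a_t-1/4},\qquad\tau_t=\frac1{\overline a_t+1/4},\qquad f_{2t}=\frac1{\overline a_t+1/2},\qquad f_m=\frac1{A+1}.$$

Let $g=1/(9A^2)$ and $\delta=g/100$. For $i\in I_t$, we have

$$\tfrac43\ge f_{2t-1}>1/a_i>\tau_t>f_{2t}>f_{2t+1}>0,\tag{3}$$

and each strict inequality has a gap of at least $g$. Starting from $q_0=1$, define

$$q_{2t-1}=q_{2t-2}-\delta(\tau_t-f_{2t}),\qquad q_{2t}=q_{2t-1}-\delta(f_{2t-1}-\tau_t),\qquad q_m=q_{m-1}-\delta f_m.$$

The total decrease is at most $\delta f_1$, so every $q_k$ lies in $[1-2\delta,1]$. The nominal weight of stage $k$ is $\overline V_k=1/q_k-1/q_{k-1}\ge\delta g$.

The *nominal solution* has weight $\overline V_k$ and average revenue $f_k$ in stage $k$, so it has $u_k=1/q_k$. Let $d_t=q_{2t-2}-q_{2t}$ and $c_t=\delta(f_{2t-1}-\tau_t)(\tau_t-f_{2t})/q_{2t-1}$. Direct substitution gives

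$$\overline V_{2t-1}(f_{2t-1}-\tau_t)\,q_{2t-2}=c_t=\overline V_{2t}(\tau_t-f_{2t})\,q_{2t}.\tag{4}$$

Therefore, $\theta_{2t-1}=\tau_t$ in the nominal solution.

The following quantities measure the revenue lost in block $t$, and in the last stage, per unit of weight added before it:

$$\gamma_t=\tau_t(q_{2t-2}^2-q_{2t}^2)+q_{2t-1}c_td_t\quad(t\le T),\qquad\gamma_{T+1}=f_m(q_{m-1}^2-q_m^2).$$

For $i\in I_t$, define $\kappa_i$ and then $\rho_i$ by

$$q_{2t-1}\kappa_i+\tau_tq_{2t}^2-\sum_{s=t+1}^{T+1}\gamma_s=\frac1{a_i},\qquad\kappa_i=(\rho_i-\tau_t)q_{2t-2}+c_tq_{2t}.\tag{5}$$

Since $\tau_t\le4/5$, we have $c_t\le d_t\le2\delta$ and $\sum_s\gamma_s\le2(1-q_m)\le4\delta$. Thus (5) yields

$$0\le\kappa_i-(1/a_i-\tau_t)\le11\delta,\qquad|\rho_i-1/a_i|\le14\delta<g/2.\tag{6}$$

In Section 3.1, we take $h_i=a_i\kappa_i/(c_td_t)$. This choice is valid because $h_i\ge g/(4\delta^2)\ge4A^2$. Lastly, let $\sigma_t=1/(c_td_tq_{2t-1}^2)\ge1$.

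**Products:**

For each $t$ and $i\in I_t$, we create three light products.

| Product | Preference weight | Revenue |
|---|---|---|
| Slider $i$ | $\epsilon\,\sigma_ta_i$ | $\tau_t-\epsilon^2\alpha_i/(a_i\sigma_td_tq_{2t-1})$ |
| Option $i$ | $\epsilon^2a_i$ | $\rho_i+\epsilon\,\beta_i/(a_iq_{2t-2}q_{2t-1})$ |
| Reserve $i$ | $\epsilon^2/(f_mq_m^2)$ | $f_m$ |

We also create one anchor for each stage. If $k$ is even or $k=m$, then anchor $k$ has weight $\overline V_k$ and revenue $f_k$. For $t\le T$, we choose anchor $2t-1$ so that, together with all sliders of block $t$, it has $V=\overline V_{2t-1}$ and $W=\overline V_{2t-1}f_{2t-1}$. There are $n=m+3|I|$ products, and the limit is $b=m+2|I|$.

Intuitively, a slider is nearly indifferent between the two stages of its block, and its position encodes $x_i$. An option is nearly as valuable as a reserve, and the decision to offer it encodes $y_i$.

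**Choice of $\epsilon$:**

Every parameter defined before $\epsilon$ is at most $A^{O(1)}$ in absolute value, and every parameter by which we divide is at least $A^{-O(1)}$. Also, $|I|\le A$. In the rest of this section, $O(\epsilon^j)$ denotes a quantity bounded in absolute value by $A^C\epsilon^j$, where $C$ is an absolute constant.

We set $\epsilon=A^{-C'}$ for a sufficiently large absolute integer $C'$. Anchor $k$ then has weight $\overline V_k+O(\epsilon)$ and revenue $f_k+O(\epsilon)$. All weights are positive, all revenues lie in $[f_m,2]$, and $1+V(\mathcal N)\le2$. The data are rational and can be computed in polynomial time.

### 3.3 Expected Revenue in the Constructed Instance

We call a solution *regular* if it has the following properties.

- Anchor $k$ is in stage $k$ for all $k$.
- Each slider of block $t$ is in stage $2t-1$ or $2t$.
- Each offered option of block $t$ is in stage $2t-1$.
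- Each offered reserve is in stage $m$.

We describe a regular solution by $(x,y,z)$. Here $x_i=1$ if slider $i$ is in the even stage, $y_i=1$ if option $i$ is offered, and $z$ is the number of offered reserves. It is feasible exactly when $\sum_iy_i+z\le|I|$.

**Lemma 3.4 (Regularity)** *Every optimal solution is regular.*

*Proof:* The light products have total weight $O(\epsilon)$. By Lemma 2.2 with $\Delta=g/2$ and $w=\delta g/2$, anchor $k$ is in stage $k$.

Suppose that a slider is not offered. Its weight is at least $\epsilon$ and its revenue is at least $f_m+2g-O(\epsilon^2)$, whereas $W(S_m)/u_m\le f_m+O(\epsilon)$. By (2), adding it to stage $m$ gains at least $\epsilon g/4$. If the limit is now exceeded, then some option or reserve is offered, and we remove it. The removal affects the purchase only if that product is acceptable, so it costs $O(\epsilon^2)$. The net gain is positive, a contradiction. Thus all sliders are offered.

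Moving a product between stages preserves feasibility. By Lemma 2.1, we therefore have $r_i\ge\theta_k\ge r_j$ for all $i\in S_k$ and $j\in S_{k+1}$. By (3) and (6), the sliders and options of block $t$ have revenues strictly between those of anchors $2t-1$ and $2t$. Hence they can be offered only in these two stages.

Each $V(S_k)$ and $W(S_k)$ is within $O(\epsilon)$ of its nominal value, so $\theta_{2t-1}=\tau_t+O(\epsilon)$. An option of block $t$ has revenue at least $\tau_t+g/2-O(\epsilon)$, so it cannot be in stage $2t$.

Lastly, for $k<m$, the threshold $\theta_k$ averages revenues that are at least $f_m$, and one of them is strictly larger. Thus $\theta_k>f_m$, and no reserve is in stage $k$. ■

The next lemma recovers $Q$ from the expected revenue. Let $\Pi_0=\sum_t\tau_td_t+f_m(q_{m-1}-q_m)$.

**Lemma 3.5 (Revenue Expansion)** *The regular solution $(x,y,z)$ has expected revenue*

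$$\Pi=\Pi_0+\epsilon^2\Big(\sum_{i\in I}y_i+z\Big)+\epsilon^3Q(x,y)+O(\epsilon^4).$$

*Proof:* Fix a block $t$, and let sums over $i$ run over $I_t$. We have

$$u_{2t-2}=\frac1{q_{2t-2}}+\epsilon^2Y_{<t},\qquad u_{2t-1}=\frac1{q_{2t-1}}-\epsilon\sigma_tX_t+\epsilon^2Y_{<t+1},\qquad u_{2t}=\frac1{q_{2t}}+\epsilon^2Y_{<t+1}.$$

Taking reciprocals and using the definition of $\sigma_t$, we get

$$\begin{aligned}
1/u_{2t-2}&=q_{2t-2}-\epsilon^2q_{2t-2}^2Y_{<t}+O(\epsilon^4),\\
1/u_{2t-1}&=q_{2t-1}+\epsilon X_t/(c_td_t)+O(\epsilon^2),\\
1/u_{2t}&=q_{2t}-\epsilon^2q_{2t}^2(Y_{<t}+Y_t)+O(\epsilon^4).
\end{aligned}$$

We apply (1) with $k=2t-1$ and $\tau=\tau_t$. By (4) and the definitions of the products,

$$\begin{aligned}
P_{2t-1}&=\frac{c_t}{q_{2t-2}}+\epsilon^2\sum_ia_i(\rho_i-\tau_t)y_i+\frac{\epsilon^3\sum_i\beta_iy_i}{q_{2t-2}q_{2t-1}}+\frac{\epsilon^3\sum_i\alpha_ix_i}{d_tq_{2t-1}},\\
P_{2t}&=-\frac{c_t}{q_{2t}}-\frac{\epsilon^3\sum_i\alpha_ix_i}{d_tq_{2t-1}}.
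\end{aligned}$$

In the last parenthesis of (1), the terms of order one cancel. The second identity in (5) and $q_{2t-2}-q_{2t}=d_t$ give

$$\frac{P_{2t-1}}{u_{2t-2}}+\frac{P_{2t}}{u_{2t}}=\epsilon^2\Big(\sum_ia_i\kappa_iy_i-c_td_tY_{<t}\Big)+\frac{\epsilon^3}{q_{2t-1}}\sum_i(\alpha_ix_i+\beta_iy_i)+O(\epsilon^4).$$

The coefficient of $\epsilon^2$ here equals $c_td_t(H_t-Y_{<t})$. Multiplying by $1/u_{2t-1}$ and adding the first term in (1), the revenue from stages $2t-1$ and $2t$ is

$$\begin{aligned}
\tau_td_t&+\epsilon^2\Big[\sum_ia_iy_i\,(q_{2t-1}\kappa_i+\tau_tq_{2t}^2)-\gamma_tY_{<t}\Big]\\
&+\epsilon^3\Big[X_t(H_t-Y_{<t})+\sum_i(\alpha_ix_i+\beta_iy_i)\Big]+O(\epsilon^4).
\end{aligned}$$

The revenue from the last stage is

$$f_m\Big(\frac1{u_{m-1}}-\frac1{u_m}\Big)=f_m(q_{m-1}-q_m)+\epsilon^2\big(z-\gamma_{T+1}Y_{<T+1}\big)+O(\epsilon^4).$$

We add these expressions. For $i\in I_t$, the coefficient of $\epsilon^2y_i$ is $a_i(q_{2t-1}\kappa_i+\tau_tq_{2t}^2-\sum_{s>t}\gamma_s)$, which equals one by (5). The terms of order $\epsilon^3$ add up to $Q(x,y)$. ■

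**Proof of Theorem 3.1:** Let $\Pi^\circ=\Pi_0+\epsilon^2|I|+\epsilon^3(B^2/2-1/4)$. By the choice of $\epsilon$, the error in Lemma 3.5 is at most $\epsilon^3/8$.

If the answer to PREFIX SUM is yes, then we take a maximizer $(x,y)$ of $Q$ and set $z=|I|-\sum_iy_i$. This solution has revenue at least $\Pi^\circ+\epsilon^3/8$. If the answer is no, then Lemmas 3.3–3.5 bound the optimal revenue by $\Pi^\circ-\epsilon^3/8$. The reduction takes polynomial time and has $m=2T+1$, so part (a) follows from Lemma 3.2.

For part (b), we use Lemma 3.2(ii). We obtain an instance with $m=2k+3\le5k$ stages whose length and construction time are $2^{C''\nu/k}\mathrm{poly}(\nu)$, for an absolute constant $C''$. An $O(L^{cm})$ algorithm would solve it in $2^{5cC''\nu}\mathrm{poly}(\nu)$ time. This contradicts ETH when $c<s_0/(5C'')$ and $k>C''/s_0$.

For part (c), note that $\Pi\le2$. With $\eta=\epsilon^3/32$, comparing the revenue of a $(1-\eta)$-approximate solution with $\Pi^\circ$ therefore decides PREFIX SUM. By Lemma 3.2(i), we have $n=O(\nu)$, $1/\eta=2^{O(\nu)}$ and $L=\mathrm{poly}(\nu)$. A sufficiently small $c$ contradicts ETH. ■

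## 4. A Faster Exact Algorithm

Under ETH, the exponent of an exact algorithm must be linear in $m$. In this section, we reduce its coefficient. The patience distribution is arbitrary.

**Theorem 4.1 (Exact Algorithm)** *The TOTAL problem can be solved in $(nb)^m\mathrm{poly}(L)$ time.*

Index the products by decreasing revenue. By Lemma 5.1 of Gao et al. (2021), there is a partition of $\mathcal N$ into consecutive intervals such that some optimal solution draws $S_k$ from the $k$-th interval. Moving empty stages to the end does not reduce $\Pi$. We can therefore enumerate the number $\ell$ of nonempty stages, their intervals $\mathcal N_1,\dots,\mathcal N_\ell$, and their sizes $b_1,\dots,b_\ell\ge1$ with $\sum_kb_k\le b$. There are at most $m(nb)^m$ choices, and it suffices to solve each in polynomial time.

Let $w_k(\cdot)$ be the upper concave envelope of the points $(V(S),W(S))$ with $S\subseteq\mathcal N_k$ and $|S|=b_k$. We count the endpoints of its domain among its breakpoints. Each breakpoint comes from the $b_k$ largest values of $v_i(r_i-\theta)$ for some $\theta$. As in Rusmevichientong et al. (2010), these lines have $O(n^2)$ orderings, so we can list all breakpoints in polynomial time.

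With $J_{\ell+1}=0$, define

$$\phi_k(u,x)=\frac{\lambda_kw_k(x)}{u(u+x)}+J_{k+1}(u+x),\qquad J_k(u)=\max_x\phi_k(u,x),$$

where $u\ge1$ and $x$ ranges over the domain of $w_k$. Let $x_k(u)$ be the largest maximizer.

**Lemma 4.2 (Monotone Policy)** *The maximizer $x_k(u)$ is a breakpoint of $w_k$, and it is nondecreasing in $u$.*

*Proof:* We use backward induction. By the claim for later stages, $J_{k+1}(s)$ is the maximum of finitely many functions, one for each choice of $S_{k+1},\dots,S_\ell$. Let $F_p=\lambda_pW(S_p)/V(S_p)$, $F_{\ell+1}=0$ and $U_p=V(S_{k+1})+\dots+V(S_p)$. Each of these functions has the form

$$\sum_{p=k+1}^{\ell}(F_p-F_{p+1})\Big(\frac1s-\frac1{s+U_p}\Big).$$

The intervals are ordered by revenue, so $F_p\ge F_{p+1}$, and $F_{k+1}\le F(x):=\lambda_kw_k(x)/x$ for every $x$. Also, $q-q/(1+qU_p)$ is convex in $q$, with slopes in $[0,1]$. Therefore, $J_{k+1}(s)=\psi(1/s)$ for a convex function $\psi$ whose slopes are at most $F(x)$.

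It follows that $sJ_{k+1}(s)$ is convex in $s$. Thus the nonpositive function $(u+x)(\phi_k(u,x)-J_k(u))$ is convex in $x$ between consecutive breakpoints. If it vanishes inside such a segment, then it vanishes on the whole segment. This proves the first claim.

For the second claim, at points of differentiability we have

$$u(u+x)\,\partial_x\phi_k(u,x)=\lambda_kw_k'(x)-F(x)+\frac u{u+x}\Big(F(x)-\psi'\Big(\frac1{u+x}\Big)\Big).$$

Both factors in the last term are nonnegative and nondecreasing in $u$. For $u'>u$, we therefore get $\partial_x\phi_k(u',x)\ge\omega(x)\,\partial_x\phi_k(u,x)$ for almost all $x$, where $\omega(x)=\frac{u(u+x)}{u'(u'+x)}$ is positive and increasing.

Let $x^*=x_k(u)$ and $x<x^*$. Integration by parts gives

$$\phi_k(u',x^*)-\phi_k(u',x)\ge\omega(x)\big(J_k(u)-\phi_k(u,x)\big)+\int_x^{x^*}\omega'(y)\big(J_k(u)-\phi_k(u,y)\big)\,dy\ge0.$$

Hence $x_k(u')\ge x^*$. ■

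**Proof of Theorem 4.1:** Let $D$ be a common denominator of the weights. At stage $k$, the relevant states are the multiples of $1/D$ in $[1,1+V(\mathcal N_1\cup\dots\cup\mathcal N_{k-1})]$. By Lemma 4.2, $x_k(\cdot)$ changes value $O(n^2)$ times on this grid.

We compute the policies backward. Once those for later stages are stored, we can evaluate $J_{k+1}$ at any grid point by following them. We can then evaluate $x_k$ at any grid point by checking all breakpoints. Binary search locates each change of $x_k(\cdot)$ with $\mathrm{poly}(L)$ evaluations. Following the policies from $u=1$ gives optimal assortments for the chosen intervals and sizes. ■

## 5. Limits on Each Stage

When each stage has its own limit, a full stage can divert products to the stages on either side of it. Three stages then suffice for hardness.

**Theorem 5.1 (Two versus Three Stages)** *(a) For each fixed $m\ge3$, the STAGEWISE problem is NP-hard, even with fully patient customers and $b_1=\dots=b_m$. (b) For $m=2$, it is solvable in polynomial time, for any limits and any patience distribution.*

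*Proof of (a):* We reduce from PARTITION, which asks whether $p$ positive integers can be split into two sets of equal sum; see Garey and Johnson (1979). Set every limit to $h=p+1$, and let $\epsilon=1/(50m^2(m+3)^3h^2)$.

We create $p$ light products with revenue 13. Their weights are proportional to the given integers and sum to $2\epsilon$. The anchors are as follows.

| Group | Number of products | Weight of each | Revenue |
|---|---|---|---|
| $\mathcal A_1$ | $1$ | $1-\epsilon$ | $13+7/(1-\epsilon)$ |
| $\mathcal A_2$ | $h$ | $2/h$ | $5$ |
| $\mathcal A_3$ | $1$ | $2-\epsilon$ | $13-24/(2-\epsilon)$ |
| $\mathcal A_k$, $k\ge4$ | $1$ | $1$ | $1/k$ |

Lemma 2.2 applies with $\Delta=1/m^2$, $w=1/h$, $u=m+3$ and $\max_ir_i\le21$. Thus an optimal solution has $\mathcal A_k\subseteq S_k$ for all $k$. Stage 2 is full, and each other stage has room for all light products.

By (2), all light products are offered. For $k\ge3$, we have $\theta_k<13$, so by Lemma 2.1 no light product is offered after stage 3. The only remaining decision is how to split the light products between stages 1 and 3, and every split is feasible.

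Let $s$ be the light weight in stage 1. Then $u_1=2-\epsilon+s$, $u_2=u_1+2$ and $u_3=6$. The revenue from stages after the third does not depend on the split. The revenue from the first three stages is

$$13\Big(1-\frac16\Big)+\frac7{u_1}-\frac{16}{u_1u_2}-\frac{24}{6u_2}=\frac{65}6-\frac1{u_1}+\frac4{u_1+2}=\frac{34}3-\frac{(s-\epsilon)^2}{2u_1u_2}.$$

It can reach $34/3$ if and only if some split has $s=\epsilon$, that is, if and only if the answer to PARTITION is yes. ■

*Proof of (b):* Let $\xi_i=(v_i,r_iv_i)$ and $\xi(S)=\sum_{i\in S}\xi_i$. Let $S_3$ denote the unoffered products. Among optimal solutions, choose one that maximizes $\|\xi(S_1)\|^2+\|\xi(S_2)\|^2$. Relabel identical products so that those with smaller indices belong to sets with smaller indices.

Fix $j<k$ in $\{1,2,3\}$, and consider redistributing $S_j\cup S_k$ between these two sets while preserving their sizes. The expected revenue is

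$$\frac1{1+V(S_1)}\Big(W(S_1)+\frac{\lambda_2W(S_2)}{1+V(S_1)+V(S_2)}\Big).$$

For each of the three pairs $(j,k)$, this is a convex function of $\xi(S_j)$ divided by a positive affine function of $\xi(S_j)$. Indeed, the numerator is affine for the pairs $(1,2)$ and $(2,3)$ after we clear denominators. For the pair $(1,3)$, the displayed parenthesis is convex.

We claim that $\xi(S_j)$ is a vertex of the convex hull of the attainable points. Otherwise, it is a convex combination of other attainable points, with positive coefficients. The numerator minus the optimal revenue times the denominator is convex, nonpositive at those points, and zero at $\xi(S_j)$. Hence those points are all optimal. The tie-breaking function is strictly convex in $\xi(S_j)$, so one of them contradicts our choice.

Therefore, some linear function is uniquely maximized at $\xi(S_j)$. We can perturb it so that it takes different values at distinct points $\xi_i$. Sort the products by decreasing value of this function, breaking ties by index. All of $S_j$ precedes all of $S_k$, since otherwise a swap would increase the function. Thus some prefix $K_{jk}$ of this ordering contains $S_j$ and is disjoint from $S_k$.

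Linear functions in the plane induce $O(n^2)$ such orderings, and so $O(n^3)$ prefixes. We have $S_1=K_{12}\cap K_{13}$ and $S_2=K_{23}\setminus K_{12}$. Checking all triples of prefixes, and keeping the best feasible solution, solves the problem. ■

## 6. Conclusions

Under a total limit, the exponential dependence on the number of stages in the exact algorithm of Gao et al. (2021) can be reduced, but under ETH it cannot be removed. Under limits on each stage, polynomial solvability ends at two stages unless P = NP.

Several questions remain. We have not determined the best coefficient of $m$ in the exponent. Our reductions use fully patient customers, so they do not exclude faster algorithms for special families of rapidly decaying patience distributions. Lastly, our hardness result for limits on each stage is in the weak sense, and we do not settle whether that problem has an FPTAS when $m$ is an input.

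## Appendix A: Proof of Lemma 3.2

The textbook reduction turns a 3-SAT instance into a subset sum instance with at most $2\nu$ distinct positive integers of $O(\nu)$ bits; see Section 34.5.5 of Cormen et al. (2009). Sorting these integers and placing each in its own block proves (i).

**From Lists to Prefixes:**

For the other claims, consider the problem of picking one integer from each of $k$ lists so that the sum is $E$. We reduce it in polynomial time to PREFIX SUM with $k+1$ blocks.

By repeating entries, assume that list $t$ is $e_{t,0},\dots,e_{t,p}$ with $p\ge1$. By shifting each list and the target, assume that $e_{t,0}=0$. Let

$$M=1+|E|+5\sum_{t=1}^k\max_j|e_{t,j}|,\qquad p_0=p\sum_{t=1}^k(t+1).$$

Block 1 has $p_0$ copies of $M$. Block $t+1$ has the numbers $(t+1)M+e_{t,j}-e_{t,j-1}$ for $j=1,\dots,p$. Each is within less than $M/2$ of $(t+1)M$, so the blocks are ordered as required. The target is $B=p_0M+E$, which lies in $[0,A]$.

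The prefix of length $j_t$ in block $t+1$ has sum $j_t(t+1)M+e_{t,j_t}$. If some prefixes sum to $B$, then $\sum_te_{t,j_t}-E$ is a multiple of $M$ with absolute value less than $M$, so it is zero. Conversely, if $\sum_te_{t,j_t}=E$, then we reach $B$ by also picking $p_0-\sum_tj_t(t+1)$ numbers from block 1.

**Constructing the Lists:**

For (ii), we divide the subset sum integers into $k$ groups of size at most $\lceil2\nu/k\rceil$. List $t$ contains all subset sums of group $t$, so it has at most $2^{\lceil2\nu/k\rceil}$ entries.

For W[1]-hardness, we start from the problem of finding a clique of size $K$ in a graph with vertices $1,\dots,N$, which is W[1]-hard by Downey and Fellows (1995). We write integers in base $N+1$, with one digit position for each ordered pair $(s,t)$ of distinct indices in $\{1,\dots,K\}$. Unspecified digits are zero. There are two kinds of lists.

- For each $s$, one list contains, for each vertex $x$, the integer with digit $x$ in all positions $(s,\cdot)$.
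- For each $s<t$, one list contains, for each ordered pair $(x,y)$ of adjacent vertices, the negative of the integer with digit $x$ in position $(s,t)$ and digit $y$ in position $(t,s)$.

Each position receives exactly one positive and one negative digit. A selection therefore sums to zero exactly when these digits agree in every position, in which case the selected vertices form a clique. Every clique gives such a selection. The number of lists is $K+\binom K2$, which depends only on $K$. ■
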